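# The limits of forecasting in sequential scheduling games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A boundedly rational player in a sequential scheduling game must either ignore his distant successors or guess what they will do. Chen and Xu showed that one simple guess gives a sequential price of anarchy (SPoA) of exactly $m$ on $m$ unrelated machines. We ask how far a better guess can lower this bound. All players share a *forecast*: an arbitrary function that sees only the jobs beyond a player's lookahead window and returns a vector of expected loads.

Without lookahead, the best achievable SPoA equals the optimal competitive ratio of online scheduling on unrelated machines, which is $\Theta(\log m)$. This holds for deterministic and for randomized forecasts. Deterministic forecasts that treat each job separately cannot beat $m$. With $k$-lookahead for any $k\ge1$, *every* deterministic forecast has SPoA at least $m$, and this is tight for $k=1$. Thus, under the best deterministic forecasts, one step of lookahead raises the SPoA from $\Theta(\log m)$ to $m$.

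## 1 Introduction

A player who cannot solve a whole game usually searches a few moves ahead and estimates the rest. Chen and Xu (2020) studied these two ingredients separately in sequential scheduling games. Their results leave open whether the inefficiency they found is inherent or comes from poor estimates. We show that the answer depends on whether the players search at all.

**Sequential scheduling game (on unrelated machines).** Jobs $1,\dots,n$ each pick one of $m$ machines, in this order. Job $j$ adds $p_{i,j}$ to the load of the machine $i$ that it picks, and its cost is the final load of that machine. The SPoA is the worst ratio between the resulting makespan and the optimal one.

**Price of anarchy and the curse of rationality.** Chen and Xu consider two kinds of players. A player with *$k$-lookahead* solves the game among himself and the next $k$ jobs and ignores all later jobs. A *simple-minded* player does no search and expects every successor to take its fastest machine. They prove that the SPoA of simple-minded players is exactly $m$, the same as for online greedy. For $1$-lookahead they obtain $2$ on two machines and $O(m)$ in general. The two-machine result suggests to them that foreseeing a single player does no harm.

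**Modeling the bounded rationality.** We combine the two models. A player solves the game among himself and the next $k$ jobs, after adding to the current loads a forecast $F(S)\in\mathbb R^m$ of the load of the remaining jobs $S$. As for simple-minded players, the forecast depends only on $S$. It is otherwise unrestricted: it need not be computable, and it need not be the load vector of any schedule.

Table 1 shows how search can spoil a good forecast. Suppose job 1 has no lookahead and expects job 2 on machine 2. Then it takes machine 1, job 2 takes machine 2, and the makespan is $1+\epsilon$. With $1$-lookahead, job 1 sees that taking machine 2 would push job 2 away. It does so, and the makespan becomes $2-\epsilon$.

*Table 1. Job 1 can take the place that was left for job 2.*

| | initial load | job 1 | job 2 |
|---|---|---|---|
| machine 1 | $1$ | $\epsilon$ | $1-\epsilon$ |
| machine 2 | $0$ | $1$ | $1$ |

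**Our contributions.** Table 2 summarizes the results.

1. With $1$-lookahead, every deterministic forecast has SPoA at least $m$, and the zero forecast attains $m$. So no deterministic estimate of the remaining jobs does better in the worst case than ignoring them (Section 3).
2. The lower bound $m$ holds for every $k\ge1$ and every deterministic forecast (Section 4).
3. Without lookahead, the best SPoA over deterministic forecasts equals the best competitive ratio of deterministic online algorithms, for every $m$. The same identity holds with randomization on both sides. Hence the bound $m$ for simple-minded players can be improved to $\Theta(\log m)$ and no further (Section 5).
4. This improvement requires treating the successors jointly. Without lookahead, a deterministic forecast that is a sum of per-job terms has SPoA at least $m$ (Section 5).

*Table 2. Results of this paper are marked with $*$.*

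| lookahead | forecast | SPoA |
|---|---|---|
| $k=0$ | zero, or fastest machine | $m$ |
| $k=0$ | best deterministic sum of per-job terms | $m$ $^*$ |
| $k=0$ | best deterministic, or best randomized | the online ratio, $\Theta(\log m)$ $^*$ |
| $k=1$ | zero, or best deterministic | $m$ $^*$ |
| $k\ge2$ | any deterministic | at least $m$ $^*$ |

**Further related work.** Besides Chen and Xu, the closest work is that of Feldman, Fiat and Roytman (2017) on posted prices. They prove an $\Omega(m)$ lower bound on unrelated machines for prices determined by the *past*. We borrow their idea of alternating jobs that cost the optimum nothing with jobs that are drawn to machine 1. A forecast acts as a price determined by the *future*. Inserting a job therefore changes the prices of earlier players, and their forward construction does not apply. Indeed, item 3 shows that their bound fails for such prices. Our instances are built from the last job to the first.

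The SPoA was introduced by Paes Leme, Syrgkanis and Tardos (2012). For perfectly rational players, Bilò et al. (2015) proved that it lies between $2^{\Omega(\sqrt n)}$ and $2^n$. Chen et al. (2016) gave a linear lower bound on two machines under suitable tie-breaking. These lower bounds need every player to see the whole game, so for fixed $k$ they give no growth in $m$. Limited lookahead in other games was studied by Mirrokni, Thain and Vetta (2012) and by Groenland and Schäfer (2018). That deeper search can give worse decisions is known in game playing as pathology (Nau, 1983).

## 2 Preliminaries

**Sequential scheduling game on unrelated machines.** Let $m\ge2$. A job is a vector of $m$ processing times in $[0,\infty]$, at least one of them finite. We write $p_j=\min_i p_{i,j}$. The *null job* $O$ has time $0$ on every machine. An instance is a finite sequence of jobs. Juxtaposition denotes concatenation, and $[a:b]$ denotes the sequence of jobs $a,\dots,b$, which is empty if $a>b$. The vector $\mathbf D(j)$ gives the loads after the first $j$ jobs have moved.

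**Players with $k$-lookahead and a forecast.** A *forecast* is a map $F$ from finite job sequences to $\mathbb R^m$. Player $j$ considers the game among the jobs $j,\dots,\min\{j+k,n\}$ with initial loads
$$\mathbf D(j-1)+F([j+k+1:n]).$$
He solves it by backward induction and makes its first move. The choice $F=0$ gives the $k$-lookahead players of Chen and Xu.

Ties, in actual and in predicted moves, go to the machine of smallest index. Our upper bounds do not use this rule, so all results also hold for worst-case tie-breaking.

**Simple-minded players.** For $k=0$, player $j$ minimizes $D_i(j-1)+p_{i,j}+F_i([j+1:n])$ over $i$. A forecast is *additive* if $F(S)=\sum_{J\in S}\varphi(J)$ for some map $\varphi$ from jobs to $\mathbb R^m$. The simple-minded players of Chen and Xu use the additive forecast that puts each job on a fastest machine.

**Inefficiency of equilibria.** Let $L_{\max}(I)$ be the makespan of the play on $I$, and let $OPT(I)$ be the optimal makespan. We define $\mathrm{SPoA}_k(F)$ as the least $c\in[1,\infty]$ such that $L_{\max}(I)\le c\cdot OPT(I)$ for all $I$.

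Forecasts are deterministic unless stated otherwise. A *randomized forecast* is drawn once, independently of the instance, and is shared by all players. Its SPoA is defined with the expected makespan.

**Additional notation.** Let $\mathrm{sp}(\mathbf v)=\max_i v_i-\min_i v_i$. When we describe a job by its times on one or two machines, its other times are $\infty$.

**Lemma 1.** *If $\mathrm{SPoA}_k(F)=c<\infty$, then $\mathrm{sp}(F(S))\le c\cdot OPT(S)$ for every $S$.*

*Proof.* Suppose $F_a(S)-F_b(S)>s>c\cdot OPT(S)$. Let $J$ have time $0$ on $a$ and time $s$ on $b$. In the instance $JO^kS$, job $J$ uses the forecast $F(S)$ and chooses $b$. The makespan is at least $s$, while the optimum is $OPT(S)$. This is a contradiction. ∎

## 3 Players with 1-lookahead on $m$ unrelated machines

We begin with the upper bound. It extends Lemma 1 of Chen and Xu from two machines to $m$.

**Lemma 2.** *If $k=1$ and $F=0$, then $L_{\max}\le\sum_j p_j$.*

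*Proof.* Let
$$g_j=\min_i\{D_i(j-1)+p_{i,j}\},\qquad \Phi_j=\max\{\|\mathbf D(j-1)\|_\infty,\ g_j\}.$$
Then $\Phi_1=p_1$, and $\Phi_n=L_{\max}$ because the last job is greedy. We show that $\Phi_{j+1}\le\Phi_j+p_{j+1}$.

This is clear if $\|\mathbf D(j)\|_\infty\le\Phi_j$, so assume otherwise. Let machine $a$ attain $g_j$. Then job $j$ chose a machine $b\ne a$ with $D_b(j)>g_j$. It must have predicted that job $j+1$ would follow it to $a$, at the cost $C=g_j+p_{a,j+1}$.

Following would be a best response of job $j+1$ to loads that are all at most $\Phi_j$, so $C\le\Phi_j+p_{j+1}$. Since job $j$ preferred $b$, we have $D_b(j)\le C$. Also $g_{j+1}\le D_a(j-1)+p_{a,j+1}\le C$. Hence $\Phi_{j+1}\le\Phi_j+p_{j+1}$. ∎

For the lower bound, fix a forecast $F$ with $c=\mathrm{SPoA}_1(F)<\infty$. Fix $0<\epsilon\le1/2$ and put $B=2c$.

**Additional notation.** We work with machine 1 and one machine $r\ge2$ at a time. The job $\langle u,v\rangle$ has time $u$ on machine 1 and time $v$ on machine $r$. The *gap* is $x=D_1-D_r$. For a sequence $T$, let
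$$\theta(T)=F_r(T)-F_1(T),\qquad \tau(T)=\theta(T\text{ without its first job}).$$
A job placed directly in front of $T$ sees machines 1 and $r$ as equally loaded exactly when $x=\tau(T)$. The construction rests on the identity
$$\tau(ET)=\theta(T)\quad\text{for every job }E.\tag{1}$$
That is, we know the forecast of the predecessor of $E$ before we choose $E$. Without lookahead this would be false.

**Lemma 3.** *Let $E=\langle u,v\rangle$ face the gap $x$ and be followed by $T$. Suppose the first job of $T$ has time at most $p$ on machine 1 or on machine $r$.*

*(a) If $x-v\ge\tau(T)$ and $u>p$, then $E$ chooses machine $r$.*

*(b) If $x+u\le\tau(T)$ and $v>p$, then $E$ chooses machine 1.*

*Proof.* We prove (a); part (b) is symmetric. All loads in this proof include the forecast used by $E$. Let $H$ be the load of machine 1. If $E$ joins $r$, both machines have load at most $H$. The next job can then secure a cost of at most $H+p$. So $E$ anticipates a cost of at most $H+p$, whether or not it is followed. On machine 1 it pays at least $H+u>H+p$. ∎

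A *phase for $r$* consists of three parts, in this order:

- *auxiliary jobs*, each null or of the form $\langle u,v\rangle$, whose minimum times sum to at most $\epsilon/m$;
- the *main job* $J=\langle1-\epsilon,1\rangle$;
- one or more null jobs.

Let $U$ be the job with time $1$ on machine 1 only. Consider any sequence made of $U$, null jobs and at most one phase for each $r$. Placing each main job on its machine $r$ and all other jobs on their fastest machines shows that $OPT\le1+\epsilon\le2$. For such a sequence $T$, Lemma 1 and the definition of $c$ give
$$|\theta(T)|\le B\qquad\text{and}\qquad L_{\max}(T)\le B.\tag{2}$$

**Lemma 4.** *Let $S$ consist of phases for $r+1,\dots,m$, followed by $U$. There are a phase $Q$ for $r$ and a number $\rho$ with the following property. If $QS$ is played from initial loads whose gap satisfies $x\in[-B,B]$ and $x\equiv\rho\pmod\epsilon$, then the main job of $Q$ chooses machine 1.*

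*Proof.* Put
$$K=\lceil4B/\epsilon\rceil,\qquad N=2(K+1)^2,\qquad \gamma_s=\frac{s\epsilon}{4mN^2}\quad(1\le s\le N).$$
The $\gamma_s$ are strictly increasing, and their sum is at most $\epsilon/(4m)$. We build sequences $T_0,T_1,\dots$, where $T_s=E_sT_{s-1}$ and $E_s$ has minimum time at most $\gamma_s$. A gap is *good* for $T_s$ if playing $T_s$ from that gap puts the main job $J$ on machine 1.

*Step 1: the main job.* By (2), the numbers $\theta(O^tS)$ are bounded. So there is a $t\ge0$ with $\theta(O^{t+1}S)<\theta(O^tS)+\epsilon$. Let $T_0=JO^{t+1}S$. Job $J$ sees a null job and uses the forecast $F(O^tS)$, so it chooses machine 1 whenever $x<\theta(O^tS)+\epsilon$. Hence every $x\le\tau(T_0)$ is good for $T_0$.

*Step 2: the job before it.* Let $y=\theta(T_0)$ and $z=\tau(T_0)$. If $y\le z$, let $E_1$ be null.

Otherwise let $E_1=\langle\gamma_1,y-z\rangle$, and suppose it faces the gap $y$. If it joins $r$, it sees both machines at the same load $H$. It then predicts that $J$ takes machine 1, so its cost is $H$. On machine 1 it pays at least $H+\gamma_1$. It therefore joins $r$, and the gap becomes $z$.

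In both cases $y$ is good for $T_1$, and $y=\tau(T_1)$ by (1).

*Step 3: enlarging the set of good gaps.* We maintain a progression
$$G_s=\{\ell,\ \ell+\epsilon,\ \dots,\ h\}\qquad\text{with}\qquad\ell\le\tau(T_s)\le h,\tag{3}$$
starting from $G_1=\{\tau(T_1)\}$. We ensure that $E_{s+1}$ takes every gap in $G_{s+1}$ to a gap in $G_s$. Then every element of $G_s$ is good for $T_s$.

We stop when $\ell\le-B$ and $h\ge B$. Otherwise let $y=\theta(T_s)$ and $\gamma=\gamma_{s+1}$, and apply the first applicable row of Table 3.

*Table 3. The choice of the job $E_{s+1}$.*

| step | condition | $E_{s+1}$ | $G_{s+1}$ |
|---|---|---|---|
| jump up | $y>h+\epsilon-\gamma$ | $\langle\gamma,\ y-h\rangle$ | $\{y\}$ |
| jump down | $y<\ell-\epsilon+\gamma$ | $\langle\ell-y,\ \gamma\rangle$ | $\{y\}$ |
| extend up | $y>h$, or $y\ge\ell$ and $h<B$ | $\langle\gamma,\ \epsilon-\gamma\rangle$ | $(G_s\cup\{h+\epsilon\})-\gamma$ |
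| extend down | otherwise | $\langle\epsilon-\gamma,\ \gamma\rangle$ | $(G_s\cup\{\ell-\epsilon\})+\gamma$ |

In each row, $y=\tau(T_{s+1})$ lies between the endpoints of $G_{s+1}$, so (3) is preserved. Both finite times of $E_{s+1}$ exceed $\gamma_s$, so Lemma 3 applies with $p=\gamma_s$. We now check that $G_{s+1}$ is mapped into $G_s$.

- In a jump up, $y-(y-h)=h\ge\tau(T_s)$. By Lemma 3(a), the job joins $r$ and the gap becomes $h$. Symmetrically, in a jump down the job joins machine 1 and the gap becomes $\ell$. In both cases the job adds more than $\epsilon/2$ to its machine.
- In an upward extension, Lemma 3(a) takes the largest gap $h+\epsilon-\gamma$ to $h$. Lemma 3(b) takes the smallest gap $\ell-\gamma$ to $\ell$. Any other gap is $w-\gamma$ with $w\in G_s$ and $w>\ell$. It is taken to $w$ or to $w-\epsilon$, and both lie in $G_s$. A downward extension is symmetric.

*Step 4: the construction stops.* Run it until it stops or makes its $(K+1)$-st jump.

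At the start and after every jump we have $\ell=h\in[-B,B]$. Extensions never shrink the interval $[\ell,h]$. Since $|y|\le B$, an upward extension occurs only when $h<B$, and it raises $h$ by at least $\epsilon/2$. A downward extension occurs only when $\ell>-B$, and it lowers $\ell$ by at least $\epsilon/2$. So there are at most $2K$ consecutive extensions. The index $s$ therefore never exceeds
$$1+(K+1)+2K(K+1)\le N-1.$$
In particular, all the $\gamma_s$ that we use are defined, and (2) applies throughout.

Suppose $E_s$ is the $(K+1)$-st jump, so that $G_s=\{y\}$ with $y=\tau(T_s)$. Put one more job in front of $T_s$: take $\langle y,\gamma_{s+1}\rangle$ if $y\ge0$, and $\langle\gamma_{s+1},-y\rangle$ if $y<0$. Play this instance from empty machines. By Lemma 3, the new job takes the gap from $0$ to $y$. The gap then passes through $G_s,G_{s-1},\dots,G_1$.

The jump jobs add more than $(K+1)\epsilon/2>2B$ to machines 1 and $r$ together. The makespan thus exceeds $B$, contradicting (2).

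Hence the construction stops with $[\ell,h]\supseteq[-B,B]$. Define $Q$ by $T_s=QS$, and take $\rho=\ell$. ∎

**Theorem 1.** *For players with $1$-lookahead on $m$ unrelated machines, every deterministic forecast $F$ has $\mathrm{SPoA}_1(F)\ge m$. The zero forecast has $\mathrm{SPoA}_1(0)=m$.*

*Proof.* The upper bound for $F=0$ follows from Lemma 2 and $OPT\ge\sum_jp_j/m$.

For the lower bound we may assume $c=\mathrm{SPoA}_1(F)<\infty$. Apply Lemma 4 for $r=m,m-1,\dots,2$ to obtain phases $Q_r$ and residues $\rho_r$. Consider the instance
$$I=V_2\cdots V_m\ Q_2\cdots Q_m\ U,$$
where $V_r$ has a time $d_r\in[0,\epsilon)$ on machine $r$ only.

The jobs $V_r$ come first, so they enter no forecast used within a phase. The moves of the non-null jobs of $Q_r$ depend only on the gap $D_1-D_r$ at the start of $Q_r$. At that moment $D_r=d_r$, and $D_1$ is determined by $d_2,\dots,d_{r-1}$. We can therefore choose $d_2,d_3,\dots,d_m$ in turn so that each $Q_r$ starts with a gap congruent to $\rho_r$ modulo $\epsilon$.

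We have $OPT(I)\le1+2\epsilon\le2$. So all loads stay at most $B$, and all these gaps lie in $[-B,B]$. By Lemma 4, all $m-1$ main jobs choose machine 1, and so does $U$. Hence
$$c\ \ge\ \frac{(m-1)(1-\epsilon)+1}{1+2\epsilon}.$$
Letting $\epsilon\to0$ gives $c\ge m$. ∎

## 4 Players with $k$-lookahead

Null jobs reduce any positive lookahead to lookahead one.

**Theorem 2.** *For every $k\ge1$ and every deterministic forecast $F$, we have $\mathrm{SPoA}_k(F)\ge m$.*

*Proof.* Let $\pi(S)$ be obtained from $S$ by inserting $k-1$ null jobs in front of every job. Define the forecast $F'(S)=F(\pi(S))$.

Let $I$ be an instance with $n$ jobs. In $\pi(I)$, the $k$ successors of an original job $j<n$ are $k-1$ null jobs and job $j+1$. The jobs beyond them form $\pi([j+2:n])$. Null jobs change no load. So each original job moves exactly as it does in $I$ with $1$-lookahead and the forecast $F'$.

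Since $OPT(\pi(I))=OPT(I)$, Theorem 1 gives $\mathrm{SPoA}_k(F)\ge\mathrm{SPoA}_1(F')\ge m$. ∎

## 5 Simple-minded players

In this section $k=0$. An *online algorithm* receives jobs one at a time and irrevocably assigns each to a machine. It is $c$-competitive if its makespan is at most $c\cdot OPT$ on every input. For a randomized algorithm we take the expected makespan on every fixed input.

Let $R_m$ and $R_m^{\rm rand}$ be the infima of such $c$ over deterministic and randomized algorithms on $m$ unrelated machines. Aspnes et al. (1997) proved that $R_m=O(\log m)$. Azar, Naor and Rom (1995) proved that $R_m^{\rm rand}=\Omega(\log m)$, already for unit jobs restricted to subsets of the machines.

The upper bound uses the potential from Theorem 3 of Chen and Xu, with a different forecast.

**Lemma 5.** *Let $\mathcal A$ be a $c$-competitive online algorithm, and let $F(S)$ be the load vector that $\mathcal A$ produces on $S$ in reverse order. Then $\mathrm{SPoA}_0(F)\le c$.*

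*Proof.* If $\mathcal A$ is randomized, fix its coins. Let $A_i(j)=D_i(j)+F_i([j+1:n])$.

The vector $F([j:n])$ arises from $F([j+1:n])$ by adding job $j$ to some machine $a$. So job $j$ anticipates the cost $A_a(j-1)$ on $a$, and the machine $\sigma$ that it chooses satisfies $A_\sigma(j)\le A_a(j-1)$. For $i\ne\sigma$ we have $A_i(j)\le A_i(j-1)$.

Hence $L_{\max}=\max_iA_i(n)\le\max_iA_i(0)$. The right side is the makespan of $\mathcal A$ on the reversed instance. Taking expectations over the coins completes the proof. ∎

For the converse, we insert jobs that cost the optimum nothing and that erase the influence of the past on load differences.

**Additional notation.** Fix $\delta,B>0$ and let $X=(\delta\mathbb Z)^m\cap[0,B]^m$. For $a\ne b$, the *balancer* $(a,b)$ has time $0$ on $a$ and time $\delta$ on $b$. It *moves* if it chooses $b$.

Let $Q$ be a sequence of balancers followed by a sequence $S$. Write $Q_S(\mathbf D)$ for the loads after $Q$ when $QS$ is played from $\mathbf D$. We say that $Q$ *synchronizes* $S$ if any two vectors $\mathbf Y,\mathbf Y'\in X\cap Q_S(X)$ satisfy $\mathrm{sp}(\mathbf Y-\mathbf Y')\le2\delta$.

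The next proof resembles coupling from the past (Propp and Wilson, 1996). It also uses the observation of Crandall and Tartar (1980) that order-preserving maps commuting with translations are nonexpansive.

**Lemma 6.** *For every $\beta>0$ there is a length $\Lambda=\Lambda(m,B,\delta,\beta)$ such that, for every $F$ and $S$, a sequence of $\Lambda$ independent uniformly random balancers synchronizes $S$ with probability at least $1-\beta$.*

*Proof.* Once the later jobs are fixed, the balancer $(a,b)$ defines a map on $(\delta\mathbb Z)^m$. It adds $\delta$ to $D_b$ exactly when $D_a-D_b$ passes a fixed threshold. This map commutes with adding $\delta$ to all coordinates.

The map also preserves order. Indeed, let $\mathbf D\le\mathbf D'$. If $D_b<D'_b$, then $D_b+\delta\le D'_b$. If $D_b=D'_b$, then a move at $\mathbf D$ implies a move at $\mathbf D'$.

Consequently, if all coordinates of $\mathbf D-\mathbf D'$ lie between two multiples of $\delta$, they still do after the map is applied. So $\mathrm{sp}(\mathbf D-\mathbf D')$ never increases along two plays of the same balancers.

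Call $\mathbf D,\mathbf D'\in X$ *far* if $\mathrm{sp}(\mathbf D-\mathbf D')>2\delta$. Let $a$ maximize and $b$ minimize the coordinates of $\mathbf D-\mathbf D'$. For any forecast vector $\mathbf f$, one of the following holds:
$$(D_a+f_a)-(D_b+f_b)>\delta\qquad\text{or}\qquad(D'_b+f_b)-(D'_a+f_a)>\delta.$$
So $(a,b)$ moves at $\mathbf D$, or $(b,a)$ moves at $\mathbf D'$. Whatever the later jobs are, a random balancer thus moves at $\mathbf D$ or at $\mathbf D'$ with probability at least $m^{-2}$.

Take $g=\lfloor2mB/\delta\rfloor+1$ consecutive groups of $q$ random balancers, and reveal them from last to first. For a fixed far pair and a fixed group, the probability that no balancer of the group moves at either vector is at most $(1-m^{-2})^q$. Choose $q$ so that $g|X|^2(1-m^{-2})^q\le\beta$, and let $\Lambda=gq$. With probability at least $1-\beta$, this event occurs for no far pair and no group.

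In that case, consider two plays that start and end in $X$. They stay in $X$ and together contain at most $2mB/\delta<g$ moves. So in some group neither play has a move. The two load vectors are not far during that group, and hence they are not far at the end. ∎

**Lemma 7.** *Let $F$ be a deterministic (randomized) forecast with $\mathrm{SPoA}_0(F)=c<\infty$. Let $\mathcal J$ be a finite set of jobs whose finite times are rational, let $n\ge1$, and let $\xi>0$. Then some deterministic (randomized) online algorithm has (expected) makespan at most $c\cdot OPT+\xi$ on every sequence of at most $n$ jobs from $\mathcal J$.*

*Proof.* Choose $\delta\le\xi/(4n)$ so that all finite times in $\mathcal J$ are multiples of $\delta$. Let $B>0$ be at least $n$ times the largest of them. Draw independent blocks $Q^1,\dots,Q^n$ as in Lemma 6, with $\beta$ to be chosen below.

For an online input $J_1,J_2,\dots$, let $S_0$ be empty and let
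$$S_s=Q^sJ_sS_{s-1}.$$
Thus the jobs play in the reverse of their arrival order. Moreover, $OPT(S_s)=OPT(J_1\cdots J_s)$.

*The algorithm.* Let $\mathbf W(s)$ be its load vector after $s$ jobs, and let $p_{i,s}$ denote the times of $J_s$. When $J_s$ arrives, the algorithm picks a vector $\mathbf Z\in X\cap Q^s_{J_sS_{s-1}}(X)$ by a fixed rule, or $\mathbf Z=\mathbf 0$ if this set is empty. It assigns $J_s$ to a machine $a$ that minimizes
$$Z_i+W_i(s-1)+p_{i,s}.$$
This uses only $F$, the blocks and $J_1,\dots,J_s$. Note that $\|\mathbf W(s)\|_\infty\le B$.

*Claim.* If $Q^s$ synchronizes $J_sS_{s-1}$ for all $s\le t$, then
$$\|\mathbf W(t)\|_\infty\le L_{\max}(S_t)+2t\delta.\tag{4}$$

This is trivial if $L_{\max}(S_t)>B$. Otherwise the whole play of $S_t$ stays in $X$. Let $\mathbf D^s$ be the loads just before $J_s$ moves, and let $\mathbf D^0$ be the final loads. Put $\Psi_s=\max_i\{D^s_i+W_i(s)\}$.

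Fix $s\ge1$, let $\mathbf Z$ and $a$ be the algorithm's choices for $J_s$, and let $\sigma$ be the machine that $J_s$ chooses in the game. Synchronization gives $\mathrm{sp}(\mathbf D^s-\mathbf Z)\le2\delta$. By the choice of $a$,
$$
\begin{aligned}
D^s_a+W_a(s)&=D^s_a+W_a(s-1)+p_{a,s}\\
&\le D^s_\sigma+W_\sigma(s-1)+p_{\sigma,s}+2\delta\\
&\le D^{s-1}_\sigma+W_\sigma(s-1)+2\delta.
\end{aligned}
$$
For $i\ne a$ we have $D^s_i+W_i(s)\le D^{s-1}_i+W_i(s-1)$. Hence $\Psi_s\le\Psi_{s-1}+2\delta$. Since $\Psi_0=L_{\max}(S_t)$ and $\Psi_t\ge\|\mathbf W(t)\|_\infty$, the claim follows.

*Conclusion.* Suppose $F$ is deterministic. There are finitely many inputs, so for small $\beta$ some outcome of the blocks satisfies the hypothesis of the claim on all of them. Fix that outcome. Then (4) gives the lemma.

If $F$ is randomized, the algorithm draws $F$ and the blocks independently. For a fixed input, the instance $S_t$ is then independent of $F$, and the hypothesis of the claim fails with probability at most $n\beta$. The expected makespan is at most $c\cdot OPT+2n\delta+n\beta B$. Take $\beta\le\xi/(2nB)$. ∎

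**Theorem 3.** *For players without lookahead on $m$ unrelated machines,*
$$\inf_{F\ \mathrm{deterministic}}\mathrm{SPoA}_0(F)=R_m,\qquad\inf_{F\ \mathrm{randomized}}\mathrm{SPoA}_0(F)=R_m^{\rm rand}.$$
*In particular, both infima are $\Theta(\log m)$.*

*Proof.* Lemma 5 gives "$\le$". For the converse, let $\mathrm{SPoA}_0(F)=c<\infty$.

An online algorithm for rational jobs specifies a machine of finite time for every history and every new job. In the randomized case it specifies a distribution over such machines. So the algorithms form a product of finite sets or of simplices, which is compact.

For an input $I$ and $\xi>0$, consider the algorithms whose (expected) makespan on $I$ is at most $c\cdot OPT(I)+\xi$. They form a closed set. By Lemma 7, any finitely many of these sets intersect. Hence all of them intersect, and some algorithm is $c$-competitive on rational jobs.

Rounding each arriving finite time up to a rational within a factor $1+\xi$ gives a $c(1+\xi)$-competitive algorithm for all jobs. Let $\xi\to0$. ∎

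Finally, we show that the fastest-machine rule of Chen and Xu is optimal among deterministic additive forecasts.

**Theorem 4.** *Every deterministic additive forecast $F$ has $\mathrm{SPoA}_0(F)\ge m$.*

*Proof.* Assume $c=\mathrm{SPoA}_0(F)<\infty$ and fix $\delta>0$. A single balancer has optimum $0$. By Lemma 1, it therefore contributes the same amount to every coordinate of the forecast, and these contributions affect no decision.

Let $J$ have time $1$ on all machines, and put $\mathbf f=\varphi(J)$ and $f^*=\max_if_i$. Let $Q$ consist of more than $cm/\delta$ identical rounds, each listing all balancers. The instance $(QJ)^m$ has optimum $1$, so its makespan is at most $c$. Hence at most $cm/\delta$ balancers move.

Every copy of $Q$ thus contains a round without a move, and its later rounds repeat that round. So just before the $t$-th copy of $J$ moves, the loads satisfy
$$\mathrm{sp}\big(\mathbf D+(m-t+1)\mathbf f\big)\le\delta.$$
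Let $A_t$ be the largest coordinate of this vector, and let $A_{m+1}=L_{\max}$. We have $A_1\ge mf^*$. If the $t$-th copy of $J$ chooses $\sigma$, then
$$A_{t+1}\ge D_\sigma+1+(m-t)f_\sigma\ge A_t-\delta+1-f^*.$$
Summing over $t$ gives $c\ge L_{\max}\ge m(1-\delta)$. Let $\delta\to0$. ∎

## 6 Conclusion

Players who do not search can profit from a better forecast exactly as much as online scheduling allows. Players who search even one step ahead cannot get below $m$ with any deterministic forecast. So the curse of rationality is already present at lookahead one, once players are compared under their best deterministic forecasts.

Three questions remain. We have not determined the best SPoA for $k\ge2$. The proof of Theorem 1 adapts to the forecast, so it does not cover randomized forecasts with lookahead. Finally, none of our lower bounds covers forecasts that also depend on the current loads.
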